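# Optimal Algorithms for Stochastic Non-Convex Optimization with Rough Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to find an $\epsilon$-stationary point of a smooth non-convex function when the sampled gradients are not Lipschitz. The answer is known to be $\Theta(\epsilon^{-4})$ under bounded variance and $\Theta(\epsilon^{-3})$ under mean-squared smoothness. The second assumption fails for ReLU losses, whose sampled gradients jump. We determine the optimal complexity, up to universal constants, for every modulus of continuity of the noise. If the noise changes by at most $\psi(r)$ in mean square over distance $r$, the complexity is governed by $\epsilon^{-3}\big(\int_{\epsilon/L}^{\infty}\psi(r)^2r^{-3}\,dr\big)^{1/2}$, where $L$ is the smoothness constant. For the linear modulus produced by jumps, it is $\Theta\big(\epsilon^{-3}\sqrt{\log(1/\epsilon)}\big)$. The upper bound is attained by Look-Ahead Variance Reduction (LAVR), which draws one sample per iteration and evaluates it at polylogarithmically many forecasts of future iterates. The lower bound holds for all randomized algorithms that evaluate each fresh sample at any fixed number of points. We also give a stage-wise variant for objectives satisfying the Polyak–Łojasiewicz (PL) condition.

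## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X}F(x),\tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $F$ is smooth but may be non-convex. The objective is accessed through stochastic gradients $g(x;\xi)$ with $\mathbb E_\xi[g(x;\xi)]=\nabla F(x)$. In learning problems, $F$ is a population risk, $\xi$ is a training example, and $g$ is computed by backpropagation. We count the samples needed to reach an $\epsilon$-stationary point, which means $\mathbb E\|\nabla F(x)\|\le\epsilon$ when $\mathcal X=\mathbb R^d$.

Two regimes are well understood. Under bounded variance alone, SGD uses $O(\epsilon^{-4})$ samples (Ghadimi & Lan, 2013). Under the additional assumption of mean-squared smoothness,

$$\mathbb E\|g(x;\xi)-g(y;\xi)\|^2\le\bar L^2\|x-y\|^2,$$

variance reduction uses $O(\epsilon^{-3})$ samples (Fang et al., 2018). Both rates are optimal (Arjevani et al., 2023).

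Common losses lie between these regimes. Take the loss $\max\{x-\xi,0\}$ with $\xi$ uniform on $[0,1]$. On $[0,1]$ the risk is the smooth function $x^2/2$, but

$$\mathbb E|g(x;\xi)-g(y;\xi)|^2=|x-y|,$$

so no finite $\bar L$ exists. The right side is linear because a kink falls between $x$ and $y$ with probability proportional to their distance. The same effect occurs in ReLU networks (Section 5). The guarantees for variance reduction do not apply to such losses, although the noise at nearby points is strongly correlated. This leads to the following question.

> *How does the optimal sample complexity depend on the continuity of the gradient noise, and how much of the benefit of variance reduction survives when the sampled gradients jump?*

**Table 1.** Samples needed for an $\epsilon$-stationary point. The exponent $\alpha$ means that the noise changes by $O(r^{2\alpha})$ in mean square over distance $r$.

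| Method | Noise | Complexity |
|---|---|---|
| SGD (Ghadimi & Lan, 2013) | bounded variance | $O(\epsilon^{-4})$ |
| SPIDER (Fang et al., 2018) | $\alpha=1$ | $O(\epsilon^{-3})$ |
| **LAVR (this work)** | $1/2<\alpha\le1$ | $\Theta(\epsilon^{-3})$ |
| **LAVR (this work)** | $\alpha=1/2$ (jumps) | $\Theta(\epsilon^{-3}\sqrt{\log(1/\epsilon)})$ |
| **LAVR (this work)** | $0\le\alpha<1/2$ | $\Theta(\epsilon^{-4+2\alpha})$ |
| **LAVR (this work)** | any modulus $\psi$ | $\Theta(N_\psi(\epsilon))$ |

We answer the question up to universal constants. Let $F$ be $L$-smooth with initial gap $\Delta$, and let the noise have variance $\sigma^2$ and mean-square modulus $\psi$. In the oracle model of Arjevani et al. (2023), with several query points allowed per sample, the optimal number of samples is of order

$$N_\psi(\epsilon)=\frac{\Delta L}{\epsilon^2}+\frac{\sigma^2}{\epsilon^2}+\frac{\Delta\,\mathcal R(\epsilon/L)}{\epsilon^3},\qquad \mathcal R(\rho)=\left(\int_\rho^\infty\frac{\psi(r)^2}{r^3}\,dr\right)^{1/2}.\tag{2}$$

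Our estimator is a telescoping sum of gradient differences on geometrically growing time scales. Its reference points are linear forecasts of where the iterates will be. A path cannot bend sharply on all scales at once, so the costs of the scales combine in $\ell_2$ norm instead of adding up. The lower bound shows that this $\ell_2$ norm must be paid.

The contributions are as follows.

1. We prove matching upper and lower bounds (2) for every modulus. The two classical regimes are special cases. In particular, the rate $\epsilon^{-3}$ is attainable if and only if $\int_0^1\psi(r)^2r^{-3}dr<\infty$.
2. We identify the exact rate at the critical exponent $\alpha=1/2$. For ReLU networks under a margin condition, this improves the guarantee of SGD from $\epsilon^{-4}$ to $\epsilon^{-3}\sqrt{\log(1/\epsilon)}$.
3. Under the $\mu$-PL condition, we obtain the leading term $\sigma^2/(\mu\epsilon)$ assuming only that $\psi(r)\to0$ as $r\to0$.

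## 2 Related Work

We discuss variance reduction first, and then non-smooth samples and the multi-scale ideas that we use.

### 2.1 Variance Reduction and Lower Bounds

SARAH (Nguyen et al., 2017) updates a gradient estimate with differences computed on a common sample. SPIDER (Fang et al., 2018) and SNVRG (Zhou et al., 2020) use such differences to reach the exponent $3$, and STORM (Cutkosky & Orabona, 2019) does so without large batches. Qi et al. (2021) and Jiang et al. (2022) obtain the rate $O(1/(\mu\epsilon))$ for compositional PL objectives by running STORM-type estimators in stages. Section 3.4 follows this stage-wise pattern. These guarantees assume at least mean-squared smoothness. He et al. (2025) weaken it to Lipschitz continuity in $L^q$ for some $q>1$, which the example in Section 1 still violates.

Arjevani et al. (2023) prove the lower bounds for the two classical regimes. Their hard instance has a single length scale. We use it as a building block and combine copies on many scales.

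### 2.2 Non-Smooth Samples and Multi-Scale Methods

For Lipschitz objectives, Cutkosky et al. (2023) find $(\delta,\epsilon)$-Goldstein stationary points with $O(\delta^{-1}\epsilon^{-3})$ samples; see Kornowski (2026) for recent lower bounds. When $F$ is smooth, taking $\delta=\epsilon/L$ gives $O(\epsilon^{-4})$ again. In simulation, it is well known that discontinuities make the variance of a difference under common random numbers linear in the perturbation (Glasserman & Yao, 1992).

Telescoping over a hierarchy of reference points appears in SNVRG and in the binary-tree estimator of Asi et al. (2021). Their reference points are past iterates. Extrapolated query points are used by Arnold et al. (2019) and Cutkosky & Mehta (2020) to cancel the bias of momentum, whereas we use them to reduce variance. Our bound on forecast errors is an elementary discrete form of the principle that Lipschitz maps are nearly affine on most scales (Dorronsoro, 1985; Jones, 1990). Drucker (2013) uses a similar telescoping argument for prediction.

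## 3 The Proposed Method

We set up the model, explain why existing estimators lose, and then present the algorithm and its guarantees. All proofs are in the appendix.

### 3.1 Notations and Assumptions

Let $\|\cdot\|$ be the Euclidean norm, $\Pi$ the projection onto $\mathcal X$, and $F_*=\inf_{\mathcal X}F$. Write $\zeta(x;\xi)=g(x;\xi)-\nabla F(x)$ for the noise. Stationarity is measured by the gradient mapping

$$\mathcal G(x)=L\big(x-\Pi(x-\nabla F(x)/L)\big),$$

which equals $\nabla F(x)$ when $\mathcal X=\mathbb R^d$.

**Definition 1.** In each round, a *$K$-point algorithm* chooses at most $K$ points of $\mathcal X$, using earlier answers and its own randomness. A fresh independent sample $\xi$ is then drawn, and the algorithm receives $g(\cdot;\xi)$ at these points. Its *sample complexity* is the number of rounds. Its output $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\mathcal G(\hat x)\|\le\epsilon$.

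The following conditions are required for all $x,y\in\mathcal X$.

**Assumption 1** (Smooth objective). $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$, and the initial point $x_0\in\mathcal X$ satisfies $F(x_0)-F_*\le\Delta$.

**Assumption 2** (Bounded variance). $\mathbb E\,\zeta(x;\xi)=0$ and $\mathbb E\|\zeta(x;\xi)\|^2\le\sigma^2$.

**Assumption 3** (Noise modulus). $\mathbb E\|\zeta(x;\xi)-\zeta(y;\xi)\|^2\le\psi(\|x-y\|)$. Here $\psi:[0,\infty)\to[0,4\sigma^2]$ is a *modulus*: it is non-decreasing, and $\psi(r)/r^2$ is non-increasing for $r>0$.

The shape conditions on $\psi$ lose only a constant. To see this, let $\psi_0(r)$ be the supremum of the left side over $\|x-y\|\le r$. Subdividing segments gives $\psi_0(kr)\le k^2\psi_0(r)$ for integers $k\ge1$. Hence $\psi(r)=\sup_{\lambda\ge1}\psi_0(\lambda r)/\lambda^2$ is a modulus with $\psi_0\le\psi\le4\psi_0$.

Bounded variance alone corresponds to $\psi\equiv4\sigma^2$, for which $\mathcal R(\rho)=\sqrt8\,\sigma^2/\rho$. Mean-squared smoothness gives $\psi(r)=\min\{\bar L^2r^2,4\sigma^2\}$, for which $\mathcal R(\rho)\le2\bar L\sigma$.

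### 3.2 The Challenge

This subsection is informal. Take $\psi(r)=\min\{r,1\}$ and ignore constants. A descent method may have to travel a distance $1/\epsilon$ while keeping the variance of its gradient estimate below $\epsilon^2$.

SPIDER takes steps of length $\epsilon$ with batches of size $b$, and restarts every $q$ steps with $\epsilon^{-2}$ samples. Its variance is $q\epsilon/b$, so it needs $b=q/\epsilon$. Each step then costs $q/\epsilon+1/(q\epsilon^2)$ samples on average, and the best choice of $q$ gives a total of $\epsilon^{-3.5}$. The loss comes from adding many short increments, each of which is noisy relative to its length.

A hierarchy of reference points repairs the exponent. Suppose that the iterates move a distance $s$ per sample, and that level $j$ averages $n_j\propto2^j$ samples of a gradient difference across $n_j$ steps. The two points are about $n_js$ apart, so each level contributes variance $s$. With $J\approx\log(1/\epsilon)$ levels we need $s=\epsilon^2/J$, which costs $J\epsilon^{-3}$ samples.

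To do better, we replace the reference point of level $j$ by a forecast of the current iterate made $n_j$ steps earlier. If its error is $\beta_jn_js$, the total variance is of order $s\sum_j\beta_j$. For every path, $\sum_j\beta_j^2=O(1)$ on average over time. The variance therefore drops to $s\sqrt J$.

### 3.3 Look-Ahead Variance Reduction

Fix $n_0\in\{1,2,4,\dots\}$ and an integer $J\ge0$, and put $n_j=2^jn_0$ for $0\le j\le J$. To limit the number of query points, each level is refreshed only on a time grid. Let $m\in\{1,2,4,\dots\}$ be minimal with $m^2\ge J+1$, and define

$$h_j=\max\{1,n_j/m\},\qquad [t]_j=h_j\lfloor t/h_j\rfloor .$$

Set $x_u=x_0$ for $u<0$. The forecast and the sample window of level $j$ for time $t\ge0$ are

$$y_t^j=\Pi\big(2x_{[t]_j-n_j}-x_{[t]_j-2n_j}\big),\qquad W_t^j=\{[t]_j-n_j,\dots,[t]_j-1\}.\tag{3}$$

The gradient estimator is

$$v_t=\sum_{j=0}^Jv_t^j,\qquad v_t^j=\frac1{n_j}\sum_{u\in W_t^j}\Big(g(y_t^j;\xi_u)-g(y_t^{j+1};\xi_u)\Big),\tag{4}$$

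where the subtracted term is omitted for $j=J$. Since $h_j$ divides $h_{j+1}$, we have $v_t^j=v_{[t]_j}^j$. For $u\in W_t^j$, both forecasts in (4) depend only on iterates with index at most $u$. Each sample can therefore be processed on arrival and then discarded.

**Algorithm 1** (LAVR)

1. **Input:** $x_0$, $\eta$, $n_0$, $J$, $T$. All sums $v_t^j$ start at zero.
2. **For** $u=-n_J,\dots,T-1$:
   - Draw $\xi_u$.
   - For each level $j$ and each multiple $t\ge0$ of $h_j$ with $u<t\le u+n_j$, add the term of index $u$ to $v_t^j$ in (4).
   - If $u\ge0$, set $v_u=\sum_jv^j_{[u]_j}$ and $x_{u+1}=\Pi(x_u-\eta v_u)$.
3. **Return** $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.

Each level updates at most $n_j/h_j\le m$ sums per round. Thus LAVR is a $K$-point algorithm with $K=2m(J+1)\le4(J+1)^{3/2}$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\epsilon>0$ satisfy $\epsilon^2\le L\Delta$. Choose $n_0$, and then $J$, minimal such that*

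$$n_0\ge\frac{3000\,\mathcal R(\epsilon/L)}{L\epsilon},\qquad n_J\ge\frac{500\sigma^2}{\epsilon^2}.$$

*Set $\eta=1/(20Ln_0)$ and $T=\lceil40\Delta/(\eta\epsilon^2)\rceil$. Then LAVR satisfies $\mathbb E\|\mathcal G(\hat x)\|^2\le\epsilon^2$. It uses $O(N_\psi(\epsilon))$ samples and $K=O(\log^{3/2}(2+\sigma/\epsilon))$ points per sample. The hidden constants are universal.*

**Remark:** The modulus enters the algorithm only through the integer $n_0$. The number of gradient evaluations is at most $K$ times the number of samples. If only two points per sample are allowed, each update of a sum in (4) can use its own fresh sample. The proof is unchanged, and the sample complexity grows by a factor of at most $K$.

### 3.4 Faster Convergence under the PL Condition

**Definition 2.** $F$ satisfies the *$\mu$-PL condition* if $\|\nabla F(x)\|^2\ge2\mu(F(x)-F_*)$ for all $x$.

Stage-wise LAVR runs $S=\lceil\log_2(\Delta/\epsilon)\rceil$ stages. Let $\Delta_k=2^{-k}\Delta$. Stage $k$ starts from the previous output and runs Algorithm 1 with the parameters of Theorem 1, for gap $\Delta_{k-1}$ and accuracy $\sqrt{\mu\Delta_{k-1}}$.

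**Theorem 2.** *Let Assumptions 1–3 and the $\mu$-PL condition hold on $\mathcal X=\mathbb R^d$, with $0<\mu\le L$ and $0<\epsilon\le\Delta/2$. Stage-wise LAVR achieves $\mathbb E[F(\hat x)-F_*]\le\epsilon$ with sample complexity*

$$O\left(\frac{\sigma^2}{\mu\epsilon}+\frac{\mathcal R(\sqrt{\mu\epsilon}/L)}{\mu^{3/2}\sqrt\epsilon}+\frac L\mu\log\frac\Delta\epsilon\right).$$

*If $\psi(0+)=0$, the last two terms are $o(1/\epsilon)$ as $\epsilon\to0$.*

**Remark:** The standard bound for SGD under the PL condition has leading term $L\sigma^2/(\mu^2\epsilon)$ (Karimi et al., 2016). Uniform mean-square continuity of the noise, at any rate, is enough to remove the factor $L/\mu$ asymptotically.

## 4 A Matching Lower Bound

No algorithm in the model of Definition 1 improves on Theorem 1 by more than a constant factor.

**Theorem 3.** *There are universal constants $c_0,c_1>0$ with the following property. Fix $L,\Delta,\sigma>0$, a modulus $\psi$, an integer $K\ge1$, and $\epsilon>0$ with $\epsilon^2\le c_0L\Delta$. Suppose that a randomized $K$-point algorithm with $N$ rounds returns an $\epsilon$-stationary point on every unconstrained instance, of every dimension, that satisfies Assumptions 1–3. Then $N\ge c_1N_\psi(\epsilon)$.*

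**Corollary 1.** *Fix $L,\Delta,\sigma$ and $\psi$, and let $\epsilon\to0$. The optimal sample complexity, over all $K$, has the following behavior.*

1. *It is $O(\epsilon^{-3})$ if and only if $\int_0^1\psi(r)^2r^{-3}dr<\infty$.*
2. *It is $o(\epsilon^{-4})$ if and only if $\psi(0+)=0$.*
3. *For $\psi(r)=\min\{Mr^{2\alpha},4\sigma^2\}$ with $M>0$ and $0\le\alpha\le1$, it is as shown in Table 1. For $\alpha=1/2$ it is $\Theta\big(\Delta M\epsilon^{-3}\sqrt{\log(1/\epsilon)}\big)$.*

**Remark:** At $\alpha=1/2$, the hard instance spreads a gradient of norm about $\epsilon$ evenly over $\Theta(\log(1/\epsilon))$ independent blocks, one for each length scale. A single block yields only $\Omega(\epsilon^{-3})$.

## 5 Application to ReLU Networks

Consider a feed-forward network with $H$ hidden ReLU units. Its weights and biases $x$ range over a compact convex set $\mathcal X$, and the sample $\xi$ ranges over a compact set. The loss $f(x;\xi)$ is a $C^2$ function of the network output and of $\xi$. Let $F(x)=\mathbb Ef(x;\xi)$, and let $g$ be the backpropagated gradient, with the derivative of ReLU at zero set to zero. Write $z_k(x;\xi)$ for the pre-activation of unit $k$, which may include a coordinate of $\xi$ as additive noise. We impose the margin condition

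$$\Pr\big(|z_k(x;\xi)|\le s\big)\le\kappa s\qquad\text{for all }k,\ x\in\mathcal X,\ s\ge0.\tag{5}$$

It holds, for example, in the following two cases.

- **Any depth, with noisy units.** Each pre-activation receives independent bounded noise whose density is at most $\kappa/2$.
- **One hidden layer, with continuous inputs.** The input lies in the unit ball, its projections on unit vectors have densities at most $\nu$, and all hidden biases have absolute value at least $\beta>0$ on $\mathcal X$. Then $\kappa=4\nu/\beta$ works. Indeed, for $s<\beta/2$ the event in (5) is empty unless the unit's weight vector has norm at least $\beta/2$. For $s\ge\beta/2$ we have $\kappa s\ge2\nu\ge1$.

**Theorem 4.** *Under (5), Assumptions 1–3 hold with $\psi(r)=\min\{Mr,4\sigma^2\}$, for finite constants $L,\Delta,\sigma,M$ that depend on the learning problem but not on $\epsilon$. Consequently, LAVR finds an $\epsilon$-stationary point of the population risk with $O(\epsilon^{-3}\sqrt{\log(1/\epsilon)})$ samples and $O(\epsilon^{-3}\log^2(1/\epsilon))$ backpropagation calls.*

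**Remark:** Theorem 3 shows that this sample complexity is optimal for the class defined by Assumptions 1–3. The hard instances are not neural networks, so we do not claim optimality for a particular architecture.

## 6 Conclusion

We have determined the sample complexity of smooth non-convex stochastic optimization for every mean-square modulus of the gradient noise. Mean-squared smoothness is much stronger than what the rate $\epsilon^{-3}$ requires, and the modulus produced by jumps costs only a factor $\sqrt{\log(1/\epsilon)}$. The optimal method evaluates each sample at forecasts of future iterates. If gradient evaluations are counted instead of samples, or if only two points per sample are allowed, our upper and lower bounds differ by a factor $O(\log^{3/2}(1/\epsilon))$. Closing that gap remains open.

## A Proof of Theorem 1

Four lemmas bound the estimation error in terms of the movement of the iterates. A descent argument then completes the proof. For $j<J$, write $D_t^j=\|y_t^j-y_t^{j+1}\|$.

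**Lemma 1.** *For $0\le t<T$,*

$$\mathbb E\|v_t-\nabla F(y_t^0)\|^2\le6\left(\frac{\sigma^2}{n_J}+\sum_{j<J}\frac{\mathbb E\,\psi(D_t^j)}{n_j}\right).$$

*Proof.* For $u\in W_t^j$, let $Z_u^j=\zeta(y_t^j;\xi_u)-\zeta(y_t^{j+1};\xi_u)$, with the second term omitted for $j=J$. The true gradients in (4) telescope, so

$$v_t-\nabla F(y_t^0)=\sum_{j=0}^J\bar Z^j,\qquad \bar Z^j=\frac1{n_j}\sum_{u\in W_t^j}Z_u^j.$$

Put $\Psi_j=\mathbb E\,\psi(D_t^j)$ for $j<J$ and $\Psi_J=\sigma^2$. The points appearing in $Z_u^j$ are determined before $\xi_u$ is drawn. Hence $Z_u^j$ is determined at the end of round $u$, has conditional mean zero given the earlier rounds, and satisfies $\mathbb E\|Z_u^j\|^2\le\Psi_j$. In particular, terms from different rounds are uncorrelated.

The windows of levels $i$ and $j$ share at most $\min\{n_i,n_j\}$ rounds. By the Cauchy–Schwarz inequality,

$$\mathbb E\langle\bar Z^i,\bar Z^j\rangle\le\frac{\min\{n_i,n_j\}}{n_in_j}\sqrt{\Psi_i\Psi_j}=2^{-|i-j|/2}\sqrt{\frac{\Psi_i\Psi_j}{n_in_j}}\le\frac{2^{-|i-j|/2}}2\left(\frac{\Psi_i}{n_i}+\frac{\Psi_j}{n_j}\right).$$

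Sum over $i$ and $j$, and use $\sum_{k\in\mathbb Z}2^{-|k|/2}=3+2\sqrt2<6$. ∎

The next lemma is deterministic, and its constants do not depend on the number of levels.

**Lemma 2.** *For any $x_0,\dots,x_T\in\mathcal X$, let $Q=\sum_{t=0}^{T-1}\|x_{t+1}-x_t\|^2$. The forecasts (3) satisfy*

$$\sum_{t=0}^{T-1}\sum_{j=0}^J\frac{\|x_t-y_t^j\|^2}{n_j^2}\le25Q,\qquad \sum_{t=0}^{T-1}\sum_{j<J}\frac{(D_t^j)^2}{n_j^2}\le225Q.$$

*Proof.* Extend the sequence by $x_t=x_0$ for $t<0$ and $x_t=x_T$ for $t>T$. Since $\Pi$ is non-expansive and fixes $x_t$,

$$\|x_t-y_t^j\|\le\|x_t-2x_{t-n_j}+x_{t-2n_j}\|+2\|x_{t-n_j}-x_{[t]_j-n_j}\|+\|x_{t-2n_j}-x_{[t]_j-2n_j}\|.\tag{6}$$

We divide each term by $n_j$ and bound its $\ell_2$ norm over the pairs $(t,j)$.

For the first term, define the average velocity $q_t^n=(x_t-x_{t-n})/n$ and its energy $P_n=\sum_{t\in\mathbb Z}\|q_t^n\|^2$. This is a finite sum, and $P_1=Q$. We have

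$$q_t^n-q_{t-n}^n=\frac{x_t-2x_{t-n}+x_{t-2n}}n,\qquad q_t^n+q_{t-n}^n=2q_t^{2n}.$$

The parallelogram law gives $\sum_{t\in\mathbb Z}\|q_t^n-q_{t-n}^n\|^2=4P_n-4P_{2n}$. Summing over $n=1,2,4,\dots$ gives at most $4Q$. The first term therefore has $\ell_2$ norm at most $2\sqrt Q$.

For the other two terms, note that $0\le t-[t]_j\le h_j-1\le n_j/m$. For any shift $s$ that does not depend on $t$,

$$\sum_{t=0}^{T-1}\|x_{t-s}-x_{[t]_j-s}\|^2\le(h_j-1)\sum_{k=1}^{h_j-1}\sum_{t\in\mathbb Z}\|x_{t-s-k+1}-x_{t-s-k}\|^2\le\frac{n_j^2}{m^2}Q.$$

Dividing by $n_j^2$ and summing over $j$ gives at most $(J+1)Q/m^2\le Q$. The last two terms of (6) thus have $\ell_2$ norms at most $2\sqrt Q$ and $\sqrt Q$. The triangle inequality proves the first claim.

The second claim follows from the first, the triangle inequality in $\ell_2$, and

$$\frac{D_t^j}{n_j}\le\frac{\|x_t-y_t^j\|}{n_j}+2\,\frac{\|x_t-y_t^{j+1}\|}{n_{j+1}}.\qquad∎$$

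**Lemma 3.** *For $\rho>0$ and $i\ge0$, let $r_i=2^i\rho$ and $a_i=\psi(r_i)/r_i$. Then $\frac12\|a\|_2\le\mathcal R(\rho)\le2\|a\|_2$.*

*Proof.* On $[r_i,2r_i]$ we have $\psi(r_i)\le\psi(r)\le\psi(r_i)r^2/r_i^2$. Hence

$$\tfrac38a_i^2\le\int_{r_i}^{2r_i}\frac{\psi(r)^2}{r^3}\,dr\le\tfrac32a_i^2.$$

Sum over $i$ and take square roots. ∎

**Lemma 4.** *For any $\rho>0$ and $D_0,\dots,D_{J-1}\ge0$,*

$$\sum_{j<J}\frac{\psi(D_j)}{n_j}\le\mathcal R(\rho)\left(\frac{4\rho}{n_0}+8\Big(\sum_{j<J}\frac{D_j^2}{n_j^2}\Big)^{1/2}\right).$$

*Proof.* Use the notation of Lemma 3. The indices with $D_j\le\rho$ contribute at most $2\psi(\rho)/n_0\le2\rho\|a\|_2/n_0$.

Partition the remaining indices into the sets $I_i=\{j:r_{i-1}<D_j\le r_i\}$ for $i\ge1$. If $I_i$ is non-empty, let $j(i)$ be its smallest element. Since the $n_j$ double,

$$\sum_{j\in I_i}\frac{\psi(D_j)}{n_j}\le\frac{2\psi(r_i)}{n_{j(i)}}=\frac{2a_ir_i}{n_{j(i)}}\le4a_i\frac{D_{j(i)}}{n_{j(i)}}.$$

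The indices $j(i)$ are distinct. By the Cauchy–Schwarz inequality, these sets together contribute at most $4\|a\|_2(\sum_jD_j^2/n_j^2)^{1/2}$. Finally, $\|a\|_2\le2\mathcal R(\rho)$. ∎

We can now prove the theorem. Let $\rho=\epsilon/L$ and $\mathcal R=\mathcal R(\rho)$, and define

$$G_t=\frac{x_t-x_{t+1}}\eta,\quad e_t=v_t-\nabla F(x_t),\quad V=\frac1T\sum_{t=0}^{T-1}\mathbb E\|G_t\|^2,\quad \mathcal E=\frac1T\sum_{t=0}^{T-1}\mathbb E\|e_t\|^2.$$

These averages are finite by induction on $t$, because $\nabla F$ grows at most linearly and the noise has bounded variance. Note that $\mathbb EQ=\eta^2TV$.

**Estimation error.** By smoothness,

$$\|e_t\|^2\le2L^2\|x_t-y_t^0\|^2+2\|v_t-\nabla F(y_t^0)\|^2.$$

Apply Lemma 2 to the first term, and Lemmas 1 and 4 to the second. Jensen's inequality and Lemma 2 give

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\Big(\sum_{j<J}\frac{(D_t^j)^2}{n_j^2}\Big)^{1/2}\le15\eta\sqrt V.$$

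Therefore

$$\mathcal E\le50(Ln_0\eta)^2V+\frac{12\sigma^2}{n_J}+\frac{48\mathcal R\rho}{n_0}+1440\,\mathcal R\eta\sqrt V.$$

Put $\theta=\mathcal R/(Ln_0)\le\epsilon/3000$. The first term equals $V/8$, and the third equals $48\epsilon\theta$. The last equals $72\theta\sqrt V$, which is at most $V/8+10368\,\theta^2$. Thus

$$\mathcal E\le\frac V4+B,\qquad B=\frac{12\sigma^2}{n_J}+48\epsilon\theta+10368\,\theta^2\le(0.024+0.016+0.0012)\epsilon^2\le\frac{\epsilon^2}{24}.\tag{7}$$

**Descent.** The optimality condition for the projection gives $\langle v_t,G_t\rangle\ge\|G_t\|^2$. Since $L\eta\le1/2$,

$$F(x_{t+1})-F(x_t)\le-\eta\|G_t\|^2+\eta\langle e_t,G_t\rangle+\frac{L\eta^2}2\|G_t\|^2\le-\frac\eta4\|G_t\|^2+\frac\eta2\|e_t\|^2.$$

Summing and taking expectations yields $V\le4\Delta/(\eta T)+2\mathcal E$. Together with (7), this gives

$$V\le\frac{8\Delta}{\eta T}+4B,\qquad\mathcal E\le\frac{2\Delta}{\eta T}+2B.$$

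The norm of the gradient mapping is non-increasing in its step size (Beck, 2017, Theorem 10.9). Since $\eta\le1/L$ and $\Pi$ is non-expansive,

$$\|\mathcal G(x_t)\|\le\frac{\|x_t-\Pi(x_t-\eta\nabla F(x_t))\|}\eta\le\|G_t\|+\|e_t\|.$$

We conclude that

$$\mathbb E\|\mathcal G(\hat x)\|^2\le2V+2\mathcal E\le\frac{20\Delta}{\eta T}+12B\le\epsilon^2.$$

**Cost.** By minimality, $n_0\le\max\{1,6000\mathcal R/(L\epsilon)\}$ and $n_J\le\max\{n_0,1000\sigma^2/\epsilon^2\}$. Since $\epsilon^2\le L\Delta$, we also have $n_0\le T\le801\Delta Ln_0/\epsilon^2$. Hence the number of samples is $T+n_J=O(N_\psi(\epsilon))$. Finally, $J+1=O(\log(2+\sigma/\epsilon))$, which bounds $K$. ∎

## B Proof of Theorem 2

The proof of Theorem 1 uses the initial gap only in expectation. It therefore also applies to a square-integrable random starting point that is independent of the new samples and has expected gap at most the prescribed value.

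Suppose that stage $k$ starts with expected gap at most $\Delta_{k-1}$. Its accuracy $\epsilon_k=\sqrt{\mu\Delta_{k-1}}$ satisfies $\epsilon_k^2\le L\Delta_{k-1}$. By Theorem 1 and the PL condition, its output has expected gap at most $\epsilon_k^2/(2\mu)=\Delta_k$. By induction, the final expected gap is at most $\Delta_S\le\epsilon$.

The cost of stage $k$ is

$$O\left(\frac L\mu+\frac{\sigma^2}{\mu\Delta_{k-1}}+\frac{\mathcal R(\epsilon_k/L)}{\mu^{3/2}\sqrt{\Delta_{k-1}}}\right).$$

We have $\Delta_{k-1}\ge2^{S-k}\epsilon$, and $\mathcal R$ is non-increasing. Summing over $k$ gives the stated bound. The last assertion follows from dominated convergence:

$$\rho^2\mathcal R(\rho)^2=\int_1^\infty\frac{\psi(\rho s)^2}{s^3}\,ds\longrightarrow\frac{\psi(0+)^2}2\qquad(\rho\to0).\tag{8}$$

∎

## C Proof of Theorem 3

We use the following result of Arjevani et al. (2023). It combines Lemmas 6 and 7 in Section 4 of the arXiv version, with failure probability $1/2$ and with their numerical constants merged into one. Their oracle also returns function values, which can only help the algorithm.

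**Lemma 5** (Arjevani et al., 2023). *There is a universal constant $c\ge1$ such that the following holds for all integers $K,\ell\ge1$ and all $p\in(0,1]$. For some dimension $d$, there is a distribution over pairs $(\phi,\gamma)$, where $\phi:\mathbb R^d\to\mathbb R$ and $\gamma(x;z)$ is an unbiased estimator of $\nabla\phi(x)$ with $z\sim\mathrm{Bernoulli}(p)$, with these properties.*

1. *$\phi(0)-\inf\phi\le c\ell$, and $\nabla\phi$ is $c$-Lipschitz.*
2. *For all $x,y$, $\mathbb E_z\|\gamma(x;z)-\nabla\phi(x)\|^2\le c(1-p)/p$ and $\mathbb E_z\|\gamma(x;z)-\gamma(y;z)\|^2\le c\|x-y\|^2/p$.*
3. *For every randomized $K$-point algorithm, with probability at least $1/2$, every point $x$ queried in a round $t\le(\ell-2)/(2p)$ has $\|\nabla\phi(x)\|\ge1/2$.*

Fix an algorithm as in Theorem 3. We treat its output as a query in round $N+1$. For $b,\lambda>0$ and $p\in(0,1]$, take $\ell=\lceil2p(N+1)\rceil+2$ in Lemma 5. A *$(b,\lambda,p)$-block* is the random function $b\lambda\,\phi(x/\lambda)$ with stochastic gradient $b\,\gamma(x/\lambda;z)$ and initial point $0$. It has the following properties.

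- Its smoothness constant is at most $cb/\lambda$, and its gap is at most $cb\lambda\ell$.
- Its noise has variance at most $cb^2(1-p)/p$.
- Over a distance $\delta$, its noise changes by at most $cb^2\delta^2/(p\lambda^2)$ in mean square, because centering does not increase a second moment.
- The output of any $K$-point algorithm with $N$ rounds has expected gradient norm at least $b/4$.

Set $c_0=1/(768c^2)$. We prove a lower bound for each term of (2).

**The first term.** Take one block with $b=8\epsilon$, $\lambda=8c\epsilon/L$ and $p=1$. It is $L$-smooth and noiseless, and it forces an expected gradient norm of at least $2\epsilon$. Its gap is at most $128c^2\epsilon^2(N+2)/L$. If this quantity were at most $\Delta$, the algorithm would fail on some admissible instance. Hence

$$N+2>\frac{\Delta L}{128c^2\epsilon^2}\ge6.$$

In particular, $N\ge5$ and $N=\Omega(\Delta L/\epsilon^2)$.

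**The second term.** On $\mathbb R$, let $F_\pm(x)=Lx^2/2\pm4\epsilon x$ and $g=F_\pm'+\sigma\xi$, where $\xi$ is standard normal and $x_0=0$. The gap is $8\epsilon^2/L\le\Delta$ and the noise does not depend on $x$, so both instances are admissible. Each round reveals only $\pm4\epsilon+\sigma\xi$. The two laws of the output therefore have KL divergence at most $32N\epsilon^2/\sigma^2$.

Let $\mathrm{TV}$ be their total variation distance. Since $|F_+'(x)|+|F_-'(x)|\ge8\epsilon$ for all $x$,

$$2\epsilon\ge\mathbb E_+|F_+'(\hat x)|+\mathbb E_-|F_-'(\hat x)|\ge8\epsilon(1-\mathrm{TV}).$$

Thus $\mathrm{TV}\ge3/4$, and Pinsker's inequality gives $N\ge\sigma^2/(32\epsilon^2)$.

**The third term.** Define $r_i$ and $a_i$ as in Lemma 3, with $\rho=\epsilon/L$. Let $I$ be the largest integer with $r_I\le c_0\Delta/\epsilon$. The hypothesis on $\epsilon$ gives $I\ge0$. We divide the noise among the scales $0\le i\le I$ by setting

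$$s_0=\psi(r_0),\qquad s_i=\psi(r_i)-\psi(r_{i-1})\ \ (i\ge1),\qquad w_i=\frac{s_i}{r_i},\qquad A=\Big(\sum_{i\le I}w_i^2\Big)^{1/2}.$$

With $a_{-1}=0$ we have $w_i=a_i-a_{i-1}/2$, so $A\ge\frac12(\sum_{i\le I}a_i^2)^{1/2}$. Moreover, $\sum_{i>I}a_i\le8\sigma^2/r_{I+1}\le8\sigma^2\epsilon/(c_0\Delta)$. By Lemma 3,

$$\frac{\Delta\mathcal R(\epsilon/L)}{\epsilon^3}\le\frac{4\Delta A}{\epsilon^3}+\frac{16\sigma^2}{c_0\epsilon^2}.$$

It remains to show that $N=\Omega(\Delta A/\epsilon^3)$. If $A<512cL\epsilon$, this follows from the bound for the first term. Assume from now on that $A\ge512cL\epsilon$.

For each $i\le I$ with $s_i>0$, take an independent block $F_i$ with parameters

$$b_i=\frac{8\epsilon w_i}A,\qquad\lambda_i=8cr_i,\qquad p_i=\frac{8cb_i^2}{s_i}=\frac{512c\epsilon^2w_i}{A^2r_i}\le\frac{512cL\epsilon}A\le1.$$

Let $F(x)=\sum_iF_i(x^{(i)})$, where the $x^{(i)}$ are disjoint groups of coordinates. A sample consists of one independent Bernoulli variable for each block. We check the assumptions in turn.

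*Smoothness and variance.* Each block has smoothness constant at most $cb_i/\lambda_i\le\epsilon/r_0=L$, so $F$ is $L$-smooth. Block $i$ has variance at most $s_i/8$. The total variance is at most $\psi(r_I)/8\le\sigma^2$.

*Modulus.* Let $\delta_i=\|x^{(i)}-y^{(i)}\|$ and $\delta=\|x-y\|>0$. The noise of block $i$ changes in mean square by at most

$$\min\left\{\frac{s_i}2,\ \frac{s_i\delta_i^2}{8\lambda_i^2}\right\}\le\frac{s_i}2\min\left\{1,\frac{\delta_i^2}{r_i^2}\right\}.$$

The sum of $s_i$ over the scales $r_i\le\delta$ telescopes to at most $\psi(\delta)$. For $r_i>\delta$, we have $s_i/r_i^2\le\psi(r_i)/r_i^2\le\psi(\delta)/\delta^2$. Since $\sum_i\delta_i^2=\delta^2$, the total change is at most $\psi(\delta)/2+\psi(\delta)/2=\psi(\delta)$.

*Gap.* The gap of $F$ is at most $\sum_icb_i\lambda_i(3+2p_i(N+1))$. We have

$$3c\sum_ib_i\lambda_i\le384c^2\epsilon r_I\le\frac\Delta2,\qquad\sum_ib_i\lambda_ip_i=64c^2\sum_i\frac{b_i^3}{w_i}=\frac{2^{15}c^2\epsilon^3}A.$$

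The gap is therefore at most $\Delta$ provided that

$$N+1\le\frac{\Delta A}{2^{17}c^3\epsilon^3}.\tag{9}$$

*Hardness.* Fix a block $i$. The other blocks and their samples are independent of it and can be simulated with internal randomness. The algorithm thus induces a randomized $K$-point algorithm for block $i$, and so $\mathbb E\|\nabla F_i(\hat x^{(i)})\|\ge b_i/4$. By Jensen's inequality for the Euclidean norm,

$$\mathbb E\|\nabla F(\hat x)\|\ge\Big(\sum_i\big(\mathbb E\|\nabla F_i(\hat x^{(i)})\|\big)^2\Big)^{1/2}\ge\frac14\Big(\sum_ib_i^2\Big)^{1/2}=2\epsilon.$$

If (9) held, every realization of $F$ would be admissible, and the algorithm would fail on one of them. Hence (9) is false. Since $N\ge5$, this gives $N=\Omega(\Delta A/\epsilon^3)$. Combining the three bounds proves the theorem. ∎

## D Proof of Corollary 1

By Theorems 1 and 3, the optimal sample complexity is $\Theta(\epsilon^{-2}+\epsilon^{-3}\mathcal R(\epsilon/L))$. Item 1 follows because $\psi$ is bounded, so $\mathcal R(0+)$ is finite exactly when the stated integral is. Item 2 follows from (8).

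For item 3 with $\alpha>0$, the integrand in (2) equals $M^2r^{4\alpha-3}$ near zero. Thus $\mathcal R(\rho)=\Theta(1)$ for $\alpha>1/2$, and $\mathcal R(\rho)=\Theta(\rho^{2\alpha-1})$ for $\alpha<1/2$. The latter also holds for $\alpha=0$ by (8). For $\alpha=1/2$ and $\rho\le4\sigma^2/M$, direct integration gives

$$\mathcal R(\rho)^2=M^2\left(\frac12+\ln\frac{4\sigma^2}{M\rho}\right).\tag{10}$$

∎

## E Proof of Theorem 4

For an activation pattern $\pi\in\{0,1\}^H$, let $f_\pi$ be the loss obtained by replacing each ReLU with the zero map or the identity, according to $\pi$. Each $f_\pi$ is $C^2$, and $g(x;\xi)=\nabla f_\pi(x;\xi)$ for the pattern $\pi$ realized at $(x,\xi)$.

Fix a compact convex neighborhood of $\mathcal X$. There is a constant $C>0$ that bounds, on this neighborhood and uniformly in $\xi$ and $\pi$, the norms of $\nabla f_\pi$ and $\nabla^2f_\pi$ and the Lipschitz constants in $x$ of $f$ and of every $z_k$.

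Fix $x\in\mathcal X$. By (5), almost surely no pre-activation vanishes at $x$. In that event $f(\cdot;\xi)$ is differentiable at $x$ with gradient $g(x;\xi)$. Dominated convergence then shows that $F$ is differentiable at $x$, with $\nabla F(x)=\mathbb Eg(x;\xi)$. Thus Assumption 2 holds with $\sigma=C$.

Let $y\in\mathcal X$ and $r=\|x-y\|$. The patterns at $x$ and $y$ can differ only if $|z_k(x;\xi)|\le Cr$ for some $k$, which has probability at most $H\kappa Cr$. The difference $\|g(x;\xi)-g(y;\xi)\|$ is at most $Cr$ when the patterns agree, and at most $2C$ in any case. Therefore

$$\mathbb E\|g(x;\xi)-g(y;\xi)\|\le Lr,\qquad L=C+2H\kappa C^2.$$

This proves Assumption 1, with $\Delta$ finite by compactness. Furthermore,

$$\mathbb E\|\zeta(x;\xi)-\zeta(y;\xi)\|^2\le\mathbb E\|g(x;\xi)-g(y;\xi)\|^2\le\min\{2CLr,4C^2\}.$$

This is Assumption 3 with $M=2CL$. Theorem 1 and (10) give the bound on samples. Multiplying by $K=O(\log^{3/2}(1/\epsilon))$ gives the bound on backpropagation calls. ∎
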